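# Arbitrary cascades of posterior collapse in variational autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear variational autoencoder (VAE), latent coordinates switch on in the order of the principal components as the decoder variance decreases. We show that the optimal nonlinear VAE obeys no such ordering. We consider Gaussian VAEs of fixed latent width with unrestricted decoders and diagonal Gaussian encoders. For bounded, nearly isotropic data close to a strictly sub-Gaussian law with Gaussian moments up to order four, we reduce global minimization near the collapse threshold to an explicit quartic polynomial. In it the latent coordinates are particles that repel one another. Without third moments the principal-component staircase is recovered. With small third moments, the VAE reproduces the ground states of any finite repulsive lattice gas. Consequently, every finite sequence of positive integers that starts at one and respects the latent width is the exact sequence of active dimensions of the global minimizers, for an open set of data distributions arbitrarily close to a Gaussian. All of these transitions are first order, and the residual spectrum stays strictly stable throughout. The construction is perturbative: the transitions lie in a narrow interval of decoder variances, and each active coordinate carries little information.

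---

*Introduction*—A variational autoencoder [1] chooses how many of its latent coordinates to use. The others collapse to the prior, and the decoder variance $s$ controls how many do so. In the linear model, the number of active coordinates is the number of covariance eigenvalues above $s$, capped by the latent width [2]. Similar staircases occur in deterministic annealing and in the information bottleneck [3]. It is therefore tempting to read a sweep of $s$ as a ranking of features, in which weaker regularization adds coordinates to those already present.

For nonlinear VAEs, the available theory is mostly local or asymptotic. The fully collapsed state loses stability at the largest covariance eigenvalue [4], and analogous local thresholds are known for affine decoders with other latent families [5]. As $s\to0$, the number of low-noise coordinates has been related to the dimension of the data manifold [6]. This relation has caveats for asymptotic optima [7] and for finite samples, which a single coordinate can memorize [8].

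Li [9] recently determined the stability of partially collapsed states. The collapsed sector has nonnegative curvature exactly when $s\ge\Lambda_*^{(A)}$, the upper spectral edge of a conditional residual operator. At equality, the posterior mean and the posterior width of a collapsed coordinate become soft together. Assuming that branches connect continuously, Li interprets successive collapse as a cascade of such marginal points. That work leaves open which states are realized and how many coordinates take part in each transition. We address this global question: *Which sequences of active dimensions can an optimal VAE pass through, and must the residual spectrum signal the changes?*

Here we show that, after a first step from zero to one, every sequence occurs, with no spectral signal at all. The mechanism is the second soft mode found in Ref. [9]. Reflection symmetry does not forbid cubic terms that contain the width mode. These terms bind each coordinate into a well at finite amplitude, and different coordinates then compete for overlapping wells.

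Several ingredients are classical. A cubic invariant is Landau's mechanism for a first-order transition [10], and discontinuous transitions are known in the information bottleneck [11]. Rate–distortion theory provides the dual bound that we use for localization, and also examples in which optimal descriptions are not nested [12]. We eliminate massive modes by Lyapunov–Schmidt reduction [13]. Producing prescribed interactions at second order in a weak coupling follows the idea of perturbative gadgets, and the form of our result is inspired by universal spin models [14]. The new contributions are the normal form for the VAE, an exactly solvable block within it, and the resulting universality theorem.

*Interacting fluctuations*—Let $x\in\mathbb R^N$ have law $p$, with averages $\langle\cdot\rangle$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. The encoder is $q_x=\prod_j\mathcal N(\mu_j(x),\sigma_j^2(x))$ and the decoder mean is $f(z)$. Up to a constant, the negative evidence lower bound is

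$$
\mathcal F=\Big\langle \frac1{2s}\int q_x(z)\,|x-f(z)|^2\,dz+\mathrm{KL}(q_x\|\varphi)\Big\rangle ,\tag{1}
$$

where $s$ is the $\sigma'^2$ of Ref. [9]. The fields $f,\mu,\sigma$ are arbitrary measurable functions.

Coordinate $j$ is *collapsed* if $\mu_j=0$ and $\sigma_j=1$ almost everywhere. Otherwise it belongs to the active set $A$. No numerical cutoff enters this definition. We write $\mathcal F_0$ for the value of the fully collapsed state. A *local minimizer* is a state that cannot be improved by any decoder combined with a uniformly small change of the encoder. The residual edge of Ref. [9] is

$$
\Lambda_*^{(A)}=\sup_{\langle h^2\rangle=1}\ \mathbb E_{z_A}\big|\operatorname{Cov}(x,h(x)\mid z_A)\big|^2 ,\tag{2}
$$

with $(x,z)$ distributed according to $p(dx)\,q_x(z)$.

We call $p_0$ a *reference law* if it has compact support, has the same moments as $\mathcal N(0,\mathbb 1)$ up to order four, and satisfies

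$$
\int e^{y\cdot x}\,p_0(dx)<e^{|y|^2/2}\qquad\text{for all }y\ne0 .\tag{3}
$$

One example has independent coordinates equal to $0,\pm\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. Normalized sums of independent copies give reference laws arbitrarily close to the Gaussian.

Consider a sequence of problems indexed by $\delta\to0$. Center the data and divide them by $\sqrt s$. We assume that the resulting laws are supported in a fixed ball and converge weakly to a reference law. We also assume that their covariance and third-moment tensor are

$$
\Sigma=\mathbb 1-\delta^2M+o(\delta^2),\qquad \langle x^{\otimes3}\rangle=\delta\,T+o(\delta).\tag{4}
$$

Let $h_1(z)=z$ and $h_2(z)=(z^2-1)/\sqrt2$. Their posterior averages form the vector $m_j=\big(\mu_j,(\mu_j^2+\sigma_j^2-1)/\sqrt2\big)^{\mathsf T}$. The *loading* of coordinate $j$ is

$$
P_j=(a_j,b_j)=\delta^{-1}\Sigma^{-1}\langle x\,m_j^{\mathsf T}\rangle\in\mathbb R^{N\times2}.\tag{5}
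$$

Its columns are the data directions carried by the mean and by the width. Put $P=(P_1,\dots,P_n)$ and $G=\sum_jP_jP_j^{\mathsf T}$. With Frobenius norms, define

$$
\Psi(P)=\sum_j e(a_j,b_j)+\sum_{j<k}\|P_j^{\mathsf T}P_k\|^2,\tag{6}
$$

$$
\begin{aligned}
e(a,b)={}&\tfrac12\big(a^{\mathsf T}Ma+b^{\mathsf T}Mb\big)-\tfrac1{\sqrt2}T(a,a,b)-\tfrac{\sqrt2}3T(b,b,b)\\
&+\tfrac14|a|^4+|b|^4+2(a\cdot b)^2 .
\end{aligned}\tag{7}
$$

Thus each coordinate is a particle in the potential $e$, and particles repel unless their loadings are orthogonal.

**Theorem 1 (normal form).** *Fix $N$ and $n$, and take a sequence of problems as above.*

*(a) Global minimizers of $\mathcal F$ exist. Their loadings stay bounded, every limit point minimizes $\Psi$, and $\delta^{-4}(\min\mathcal F-\mathcal F_0)\to\min\Psi$.*

*(b) Let $\mathcal O$ be a bounded open set such that the minimum of $\Psi$ on $\overline{\mathcal O}$ is not attained on the boundary. For small $\delta$ there are local minimizers of $\mathcal F$ whose loadings lie in $\mathcal O$ and accumulate only at minimizers of $\Psi$ on $\overline{\mathcal O}$.*

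*(c) Suppose that the loadings of states from (a) or (b) converge to $P$, and that $M+2G\succ0$ at $P$. For small $\delta$, coordinate $j$ is collapsed if and only if $P_j=0$. Its mean KL divergence is $\frac12\delta^2\|P_j\|^2+o(\delta^2)$. If some coordinate is collapsed, then*

$$
\Lambda_*^{(A)}/s=1-\delta^2\lambda_{\min}(M+2G)+o(\delta^2).\tag{8}
$$

Equation (8) expresses the residual edge of a nonlinear state through the data covariance and the active loadings. All proofs are given in the Supplemental Material.

When the cubic term is absent, the familiar staircase is globally optimal.

**Corollary.** *Suppose that $T=0$ and that $M$ is invertible with $k\le n$ negative eigenvalues. For small $\delta$, every global minimizer has exactly $k$ active coordinates, one for each covariance eigenvalue above $s$.*

The synthetic distribution used in Ref. [9] is centrally symmetric, so it too has no third moments. We now show how much changes when they are present.

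*Lattice gas*—Take $R$ sites with offsets $u_r\in\mathbb R$, weights $w_r>0$ and symmetric couplings $J_{rr'}\ge0$. A set $I$ of occupied sites has energy

$$
H_t(I)=\sum_{r\in I}(u_r-w_rt)+\sum_{\{r,r'\}\subset I}J_{rr'} .\tag{9}
$$

We assign to each site a block of three data coordinates, so that $N=3R$. Given $\delta$ and $\epsilon$, a VAE state *realizes* $I$ if its active coordinates can be matched bijectively with $I$ so that two conditions hold:

- the coordinate matched with $r$ has at least a fraction $1-\epsilon$ of its squared loading in block $r$;
- its mean KL divergence lies between $(1-\epsilon)\delta^2w_r$ and $(1+\epsilon)\delta^2w_r$.

In particular, all other coordinates are exactly collapsed. Below, "open" refers to the weak topology on probability measures on a fixed closed ball.

**Theorem 2 (universality).** *Fix the lattice gas (9), a latent width $n$, and numbers $t_*>0$ and $0<\epsilon<\frac12$. There are $\delta,\omega>0$ and a nonempty open set $\mathcal U$ of data laws in $\mathbb R^{3R}$, all within Wasserstein-1 distance $\epsilon$ of $\mathcal N(0,\mathbb 1)$, with the following properties. For every $p\in\mathcal U$ and every $s=1-\omega t$ with $|t|\le t_*$:*

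*(a) every global minimizer realizes a set $I$ with $H_t(I)\le\min_{|I'|\le n}H_t(I')+\epsilon$;*

*(b) every set $I$ with $|I|\le n$ is realized by a local minimizer;*

*(c) every covariance eigenvalue of $p$ is below $s$, and each state in (a) or (b) that has a collapsed coordinate satisfies $\Lambda_*^{(A)}<s$.*

Since $\mathcal U$ is open, it contains laws with smooth densities. Almost surely, it also contains the empirical law of every sufficiently large sample from one of its members. Extra sites with large offsets increase $N$ without changing the ground states, so the bottleneck condition $n<N$ can always be imposed.

For an example, take any graph on $R\le n$ vertices. Put $u_r=0$, $w_r=1$, and $J_{rr'}=2$ on edges and $0$ otherwise. At $t=1$, the active coordinates of every optimal VAE then mark a maximum independent set of the graph. By (b) and (c), all $2^R$ vertex sets are realized by local minimizers that pass the spectral test.

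*Arbitrary cascades*—A complete multipartite graph turns Theorem 2 into an answer to the question posed above.

**Theorem 3 (arbitrary cascades).** *Fix a latent width $n$. Let $k_1=1$, and let $k_2,\dots,k_\ell$ be any integers in $\{1,\dots,n\}$. Let $t_1<\dots<t_{\ell+1}$ and $\epsilon>0$. There are $\omega>0$ and a nonempty open set of data laws in dimension $3\sum_ik_i$, all within Wasserstein-1 distance $\epsilon$ of the standard Gaussian, with the following property. Each law has thresholds $s_1>\dots>s_{\ell+1}$, with $|s_i-(1-\omega t_i)|\le\epsilon\omega$, such that every global minimizer has*

$$
|A|=0\quad\text{for }s>s_1,\qquad |A|=k_i\quad\text{for }s_{i+1}<s<s_i .\tag{10}
$$

*The total KL divergence jumps at each of $s_1,\dots,s_\ell$. For all $s\ge s_{\ell+1}$, every covariance eigenvalue is below $s$, and every global minimizer with a collapsed coordinate has $\Lambda_*^{(A)}<s$.*

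For instance, lowering $s$ can take the optimum through $0,1,7,2,30,1$ active coordinates and through no other values. The latent width may be as large as we wish, provided that it is fixed in advance, so the drops are not caused by a shortage of coordinates. Successive phases realize disjoint sets of sites. The features represented in one phase are therefore abandoned in the next, although the regularization has become weaker. On the same data, the optimal linear VAE is fully collapsed throughout.

*Discussion and conclusions*—The total KL divergence of an optimal VAE never decreases when $s$ is lowered. Theorem 3 shows that this monotonicity does not extend to the number of coordinates that share the information. The residual criterion of Ref. [9] remains the correct test of local stability, but the optimum can change any finite number of times without reaching it. Equation (4) identifies the scale on which this can happen: third moments of the order of the square root of the relative distance between $s$ and the covariance eigenvalues.

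The condition $k_1=1$ reflects the structure of Eq. (6). Since the interaction is repulsive, $\Psi$ can be negative only if a single particle already has negative energy.

Our construction has two limitations. First, it is perturbative. The constants $\delta$ and $\omega$ are small and are not quantified, so we make no claim about the size of the effect on natural data or about computational hardness. Second, it concerns minimizers in function space. Given the local minimizers of Theorem 2(b), a training run that follows one branch need not display the optimal sequence. Whether arbitrary cascades can occur with order-one information per coordinate, over a wide range of $s$, remains open.

---

## Supplemental material for "Arbitrary cascades of posterior collapse in variational autoencoders"

### Objective, notation, and existence of minimizers

Translating and rescaling the data and the decoder reduces Eq. (1) to $s=1$ and $\langle x\rangle=0$. We use this normalization until Theorem 1 is proved, and we assume $|x|\le K$. From now on, $\mathbb E$ denotes the average over $z\sim\varphi$. For functions of $z$, $\|\cdot\|$ is the norm of $L^2(\varphi)$.

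Put $W_x=x\cdot f-\frac12|f|^2$. Then

$$
\mathcal F-\mathcal F_0=\Big\langle \mathrm{KL}(q_x\|\varphi)-\int q_xW_x\Big\rangle .\tag{S1}
$$

For a given encoder, the best decoder is the conditional mean of $x$ given $z$, and it satisfies $|f|\le K$. We denote the resulting value of (S1) by $\mathcal E$.

If $|f|\le K$, then $|W_x|\le\frac32K^2$. Hence only diagonal Gaussians in $\mathcal K=\{q:\mathrm{KL}(q\|\varphi)\le3K^2\}$ can compete with $q=\varphi$. This set is compact in $L^1(dz)$. Define

$$
L_x(f)=\min_{q\in\mathcal K}\Big[\mathrm{KL}(q\|\varphi)-\int qW_x\Big].
$$

Take a minimizing sequence for $\langle L_x(f)\rangle$ with $|f_k|\le K$. Along a subsequence, $f_k\to f$ and $|f_k|^2\to\psi$ weakly-$*$ in $L^\infty$, and $\psi\ge|f|^2$ by convexity. Integrals against $q$ converge uniformly on $\mathcal K$, so $\liminf L_x(f_k)\ge L_x(f)$. By Fatou's lemma, $f$ is a minimizer. A measurable choice of the minimizing $q_x$ completes it to a global minimizer of $\mathcal F$. At any global minimizer, $q_x$ attains $L_x(f)$ for almost every $x$.

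### Localization of global minimizers

**Lemma S1.** *Along the sequence in Theorem 1, global minimizers satisfy $\operatorname{ess\,sup}_x\mathrm{KL}(q_x\|\varphi)\to0$.*

*Proof.* Let $Z_p(y)=\langle e^{y\cdot x-|y|^2/2}\rangle$. The Gibbs variational inequality and Jensen's inequality give

$$
0\ge\mathcal F-\mathcal F_0\ge-\langle\log\mathbb E\,e^{W_x}\rangle\ge-\log\mathbb E\,Z_p(f).
$$

On $|y|\le K$ we have $Z_p\to Z_{p_0}$ uniformly. By Eq. (3), $Z_{p_0}\le1$, with equality only at $y=0$. Therefore $\mathbb E[1-Z_{p_0}(f)]\to0$, and $f\to0$ in probability under $\varphi$.

Since $f$ is bounded and $\mathcal K$ is compact in $L^1$, it follows that $\int qW_x\to0$ uniformly in $q\in\mathcal K$ and $|x|\le K$. Comparing $q_x$ with $\varphi$ in the definition of $L_x$ proves the claim. ∎

### Elimination of the massive modes

Let $\mathcal S$ be the span of the $2n$ orthonormal functions $h_1(z_j),h_2(z_j)$, and let $\Pi$ be the projection onto it. Let $\Pi^\perp$ project onto the orthogonal complement of $\mathcal S$ and the constants.

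The averages $m=(m_1,\dots,m_n)$ are smooth coordinates on the diagonal Gaussians near $\varphi$. We identify $m$ with the element $\ell\in\mathcal S$ that has these coefficients. Then

$$
q_\ell=\varphi\,(1+g_\ell),\qquad \Pi g_\ell=\ell .
$$

An encoder near collapse is a small element of $L^\infty(p;\mathcal S)$. If $\Sigma\succeq\frac12\mathbb 1$, it decomposes uniquely as

$$
\ell=x\cdot Y_P+\zeta,\qquad Y_P=\sum_j\big(a_jh_1(z_j)+b_jh_2(z_j)\big),\qquad \zeta\in\mathcal Z:=\{\zeta:\langle x\zeta\rangle=0\}.\tag{S2}
$$

Here $P$ is $\delta$ times the loading (5). The orthogonal projection $\mathcal Q\ell=\ell-x^{\mathsf T}\Sigma^{-1}\langle x\ell\rangle$ onto $\mathcal Z$ is bounded on $L^\infty$, uniformly in $p$.

**Lemma S2.** *There are $r_1,r_2,C>0$, depending only on $K,N,n$, such that the following hold whenever $\Sigma\succeq\frac12\mathbb 1$ and $\|P\|<r_1$.*

*(i) The function $\zeta\mapsto\mathcal E(x\cdot Y_P+\zeta)$ has a unique minimizer $\zeta(P)$ on $\{\zeta\in\mathcal Z:\|\zeta\|_\infty\le r_2\}$. It is a critical point, and $\|\zeta(P)\|_\infty\le C\|P\|^2$.*

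*(ii) The derivatives of $\Psi_p(P):=\mathcal E(x\cdot Y_P+\zeta(P))$ up to order five are bounded by $C$.*

*(iii) If $P_j=0$, then coordinate $j$ of this encoder is collapsed, and $\nabla_{P_j}\Psi_p(P)=0$.*

*Proof.* The optimal decoder is $f_\ell(z)=\langle x\,q_{\ell(x)}(z)\rangle/\langle q_{\ell(x)}(z)\rangle$. Its $k$th derivative in $\ell\in L^\infty$ is a finite sum of products of conditional averages, given $z$, of products of $x$ and parameter derivatives of $\log q_{\ell(x)}(z)$. It is therefore bounded by $C_k(1+|z|^2)^k$, uniformly in $p$. Near $m=0$, each parameter derivative of $q_m(z)$ is bounded by a polynomial times $e^{-|z|^2/4}$.

The gradient of $\mathcal E$ with respect to the $L^2(p)$ pairing is

$$
\nabla\mathcal E(\ell)(x)=\nabla_m\Big[\mathrm{KL}(q_m\|\varphi)-\int q_m\big(x\cdot f_\ell-\tfrac12|f_\ell|^2\big)\Big]_{m=m(x)} .\tag{S3}
$$

By the preceding bounds, it is a smooth map from a fixed ball of $L^\infty$ into $L^\infty$, with derivatives of each order bounded uniformly in $p$. Moreover,

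$$
\nabla\mathcal E(0)=0,\qquad D\nabla\mathcal E(0)\,\ell=\ell-x\cdot\langle x\ell\rangle .
$$

This operator is the identity on $\mathcal Z$ and preserves functions linear in $x$.

Consider the map $\zeta\mapsto\zeta-\mathcal Q\nabla\mathcal E(x\cdot Y_P+\zeta)$. Its derivative in $\zeta$ is $O(\|\ell\|_\infty)$, and its value at $\zeta=0$ is $O(\|P\|^2)$. For suitable radii it is a contraction of the $r_2$-ball of $\mathcal Z$. Its fixed point $\zeta(P)$ is $O(\|P\|^2)$ and has uniformly bounded derivatives by the implicit function theorem. This gives (ii).

The operator $D\nabla\mathcal E(\ell)-D\nabla\mathcal E(0)$ is symmetric for the $L^2(p)$ pairing and has norm $O(\|\ell\|_\infty)$ on $L^\infty$. By duality it obeys the same bound on $L^1$, and by Riesz–Thorin interpolation,

$$
\|D\nabla\mathcal E(\ell)-D\nabla\mathcal E(0)\|_{L^2\to L^2}\le C\|\ell\|_\infty .\tag{S4}
$$

For small radii, $\mathcal E$ is thus strictly convex in $\zeta$. This completes (i).

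If coordinate $j$ is collapsed, then $f_\ell$ does not depend on $z_j$, and the $j$th component of (S3) vanishes. When $P_j=0$, the contraction started from $\zeta=0$ therefore keeps coordinate $j$ collapsed. Finally, $\nabla_{P_j}\Psi_p=\langle x\,(\nabla\mathcal E)_j^{\mathsf T}\rangle=0$, because $\mathcal E$ is stationary in $\zeta$. This proves (iii). ∎

### Quartic expansion

**Lemma S3.** *Along the sequence in Theorem 1, $\widehat\Psi_\delta(P):=\delta^{-4}\Psi_p(\delta P)$ converges to $\Psi$ in $C^2$ on bounded sets. Moreover, there are $c,C>0$ such that, for small $\delta$ and $\|P\|<r_1$,*

$$
\Psi_p(P)\ge c\|P\|^4-C\big(\delta^2\|P\|^2+\delta\|P\|^3+\|P\|^5\big).\tag{S5}
$$

*Proof.* We first compute the pointwise limit.

The function $\log(1+g_\ell)$ is an element of $\mathcal S$ plus a constant, and $\Pi g_\ell=\ell$. Expanding the exponential gives

$$
g_\ell=\ell+\tfrac12\Pi^\perp\ell^2+O(\|\ell\|^3).
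$$

The remainder is bounded in $L^5(\varphi)$ and lies in the range of $\Pi^\perp$. For all $g\ge-1$ we have $(1+g)\log(1+g)=g+g^2/2-g^3/6+g^4/12+O(|g|^5)$. Hence

$$
\mathrm{KL}(q_\ell\|\varphi)=\tfrac12\|\ell\|^2-\tfrac16\mathbb E\ell^3+\tfrac1{12}\mathbb E\ell^4-\tfrac18\|\Pi^\perp\ell^2\|^2+O(\|\ell\|^5).\tag{S6}
$$

Fix $P$ and write $Y=Y_P$, so that $\mathbb E\,YY^{\mathsf T}=G$. Take $\ell=\delta\,x\cdot Y+\delta^2\zeta$, where $\zeta\in\mathcal Z$ is bounded independently of $\delta$. With $\nu=\langle xg_\ell\rangle$ and $\bar g=\langle g_\ell\rangle$,

$$
\mathcal E=\langle\mathrm{KL}\rangle-\tfrac12\,\mathbb E\frac{|\nu|^2}{1+\bar g}.
$$

By Eq. (4),

$$
\Pi\nu=\delta\Sigma Y,\qquad \Pi^\perp\nu=O(\delta^3),\qquad \bar g=\delta^2\big(\langle\zeta\rangle+\tfrac12\Pi^\perp|Y|^2\big)+O(\delta^3).
$$

Since $|\nu|\le K(1+\bar g)$, replacing $(1+\bar g)^{-1}$ by $1-\bar g$ changes the expectation by at most $K\,\mathbb E[|\nu|\bar g^2]=O(\delta^5)$.

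Put $V=(x\cdot Y)^2$ and $\zeta_*=\frac12\Pi(V-|Y|^2)$. Collecting terms and completing the square in $\zeta$ gives

$$
\begin{aligned}
\delta^{-4}\mathcal E={}&\tfrac12\operatorname{tr}MG-\tfrac16\mathbb E\,T(Y,Y,Y)+\tfrac12\langle\|\zeta-\zeta_*\|^2\rangle-\tfrac12\langle\|\zeta_*\|^2\rangle\\
&+\tfrac1{12}\langle\mathbb EV^2\rangle-\tfrac18\langle\|\Pi^\perp V\|^2\rangle+\tfrac14\big\|\Pi^\perp|Y|^2\big\|^2+o(1).
\end{aligned}\tag{S7}
$$

The third moments are $O(\delta)$, so $\mathcal Q\zeta_*=\zeta_*+O(\delta)$. By Lemma S2(i), minimization over $\zeta$ therefore removes the third term, up to $o(1)$.

The fourth moments of $x$ tend to their Gaussian values. In the limit,

$$
\begin{aligned}
\langle\mathbb EV^2\rangle&=3\,\mathbb E|Y|^4,\\
4\langle\|\zeta_*\|^2\rangle&=\langle\|\Pi V\|^2\rangle-\big\|\Pi|Y|^2\big\|^2,\\
\langle\|\Pi V\|^2+\|\Pi^\perp V\|^2\rangle&=3\,\mathbb E|Y|^4-(\operatorname{tr}G)^2-2\|G\|^2 .
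\end{aligned}
$$

Also $\mathbb E|Y|^4=(\operatorname{tr}G)^2+\|\Pi|Y|^2\|^2+\|\Pi^\perp|Y|^2\|^2$. Substitution in (S7) yields

$$
\lim\widehat\Psi_\delta(P)=\tfrac12\operatorname{tr}MG-\tfrac16\mathbb E\,T(Y,Y,Y)+\tfrac14\|G\|^2+\tfrac18\big\|\Pi^\perp|Y|^2\big\|^2 .\tag{S8}
$$

To evaluate this expression, use $\mathbb Eh_1^2h_2=\sqrt2$ and $\mathbb Eh_2^3=2\sqrt2$, together with the Hermite product identities

$$
h_1h_2=\sqrt3\,h_3+\sqrt2\,h_1,\qquad h_2^2=\sqrt6\,h_4+2\sqrt2\,h_2+1,
$$

where $h_3,h_4$ are the next normalized Hermite polynomials. They give

$$
\big\|\Pi^\perp|Y|^2\big\|^2=\sum_j\big[12(a_j\cdot b_j)^2+6|b_j|^4\big]+4\sum_{j<k}\|P_j^{\mathsf T}P_k\|^2 .\tag{S9}
$$

Furthermore,

$$
\|G\|^2=\sum_j\big[|a_j|^4+|b_j|^4+2(a_j\cdot b_j)^2\big]+2\sum_{j<k}\|P_j^{\mathsf T}P_k\|^2 .
$$

Thus (S8) equals $\Psi$.

Let $\Psi_p^{(k)}$ be the Taylor term of degree $k$ of $\Psi_p$ at zero. By Lemma S2(ii),

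$$
\widehat\Psi_\delta=\sum_{k=2}^4\delta^{k-4}\Psi_p^{(k)}+O(\delta)
$$

in $C^2$ on bounded sets. Pointwise convergence of polynomials of bounded degree implies convergence of their coefficients. This proves the $C^2$ convergence. It also shows that $\Psi_p^{(2)}$ has coefficients $O(\delta^2)$, that $\Psi_p^{(3)}$ has coefficients $O(\delta)$, and that $\Psi_p^{(4)}$ converges to the quartic part of (S8). That part is at least $\|P\|^4/(4N)$, and (S5) follows. ∎

### Exact collapse and the residual edge

*Proof of Theorem 1.* (a) By Lemma S1, a global minimizer eventually lies in the neighborhood of Lemma S2, and its component $P$ in (S2) tends to zero. It must have $\zeta=\zeta(P)$, and $P$ must minimize $\Psi_p$. Since $\Psi_p(P)\le0$, the bound (S5) gives $\|P\|=O(\delta)$. Lemma S3 now proves (a).

(b) By uniform convergence, the minimizers of $\widehat\Psi_\delta$ on $\overline{\mathcal O}$ lie in $\mathcal O$ for small $\delta$, and they accumulate only at minimizers of $\Psi$ on $\overline{\mathcal O}$. By Lemma S2(i), they give local minimizers of $\mathcal F$.

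(c) The loadings $P^\delta$ are critical points of $\widehat\Psi_\delta$. Suppose that $P_j=0$ in the limit. By Eq. (6), the Hessian of $\Psi$ with respect to $P_j$ is $M+2G$ on each of the two columns.

Freeze the other loadings at their values in $P^\delta$. By $C^2$ convergence, $\widehat\Psi_\delta$ is then strictly convex in $P_j$ on a fixed ball around zero. The point $P_j^\delta$ is critical, and so is $0$, by Lemma S2(iii). Hence $P_j^\delta=0$, and coordinate $j$ is exactly collapsed.

For every $j$, (S6) applied to that coordinate gives the stated KL divergence. In particular, coordinates with $P_j\ne0$ are active.

Now let $c$ be a collapsed coordinate, and perturb the encoder by $\varepsilon\,h(x)z_c$ in the variable $\ell$. To first order, the optimal decoder changes by $\varepsilon z_c\operatorname{Cov}(x,h\mid z_A)$. Increments of conditional expectations are orthogonal, so the second derivative of $\mathcal E$ in this direction is

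$$
B[h]=\langle h^2\rangle-\mathbb E_{z_A}|\operatorname{Cov}(x,h\mid z_A)|^2 .
$$

This is the collapsed-sector form of Ref. [9]. The bottom of its spectrum is $1-\Lambda_*^{(A)}$. The reflection $z_c\to-z_c$ decouples these directions from all other encoder variations.

Split $L^2(p)$ into the linear functions $x\cdot a$ and their orthogonal complement. By (S4), the block of $B$ on the complement is $D=\mathbb 1+O(\delta)$, and the off-diagonal block $E$ is $O(\delta)$. Completing the square gives

$$
B[x\cdot a+\zeta]=a^{\mathsf T}Sa+D[\zeta+D^{-1}Ea].
$$

The Schur complement $S$ is the Hessian of $\Psi_p$ in $a_c$. By Lemma S3, it equals $\delta^2(M+2G)+o(\delta^2)$. The change of variables $(a,\zeta)\mapsto(a,\zeta+D^{-1}Ea)$ distorts norms by a factor $1+O(\delta)$, and $\langle(x\cdot a)^2\rangle=|a|^2(1+O(\delta^2))$. The bottom of the spectrum is therefore $\lambda_{\min}(S)(1+O(\delta))$. Restoring $s$ gives Eq. (8). ∎

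*Proof of the Corollary.* For $T=0$, (S8) becomes

$$
\Psi=\tfrac14\|G+M\|^2-\tfrac14\|M\|^2+\tfrac18\big\|\Pi^\perp|Y|^2\big\|^2 .
$$

Over $G\succeq0$, the first term is minimized only by the positive part of $-M$, which has rank $k$. By (S9), the last term vanishes exactly when all $b_j=0$ and the $a_j$ are orthogonal. The two conditions can be met together because $k\le n$. Every minimizer thus has exactly $k$ nonzero loadings, and $M+2G=|M|\succ0$. Theorem 1(a) and (c) apply along every convergent subsequence. ∎

### A solvable block

Write $\mathbb R^3=U\oplus\mathbb Rv$, where $U$ is a coordinate plane and $v$ is the remaining unit vector. For a scale $\rho>0$, set

$$
M=\rho^2\operatorname{diag}\big(\tfrac85,\tfrac85,32\big),\qquad T(x,x,x)=12\sqrt2\,\rho\,x_v|x_U|^2 .\tag{S10}
$$

We study $\tilde e=e-(a\cdot b)^2$. The term removed here will be needed to compare different blocks.

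**Lemma S4.** *We have $\tilde e\ge0$. Its zero set consists of the origin and the well*

$$
\mathcal W=\big\{a_v=0,\ b_v=\rho,\ |a_U|^2=\tfrac{32}5\rho^2,\ |b_U|^2=\tfrac{13}5\rho^2,\ a_U\cdot b_U=0\big\}.
$$

*Near the zero set, $\tilde e$ is at least a positive constant times the squared distance to it. On $\mathcal W$ we have $a\cdot b=0$ and $|a|^2+|b|^2=10\rho^2$.*

*Proof.* By scaling, take $\rho=1$. Put $\xi=|a_U|^2$, $\eta=|b_U|^2$, $\gamma=a_U\cdot b_U$, $\alpha=a_v$ and $\beta=b_v$. Then

$$
\begin{aligned}
\tilde e={}&\tfrac45(\xi+\eta)+16(\alpha^2+\beta^2)-4\beta(\xi+2\eta)-8\gamma\alpha\\
&+\tfrac14(\xi+\alpha^2)^2+(\eta+\beta^2)^2+(\gamma+\alpha\beta)^2 .
\end{aligned}
$$

If $\beta<0$, we use $\frac14\xi^2+\eta^2\ge\xi\eta\ge\gamma^2$ to obtain $\tilde e\ge16\beta^2+(4\alpha-\gamma)^2>0$.

For $\beta\ge0$, we rearrange:

$$
\tilde e=(\gamma+\alpha\beta-4\alpha)^2+\alpha^2\big(8\beta+\tfrac12\xi+\tfrac14\alpha^2\big)+F,\tag{S11}
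$$

where

$$
F=\tfrac14\xi^2+\big(\tfrac45-4\beta\big)\xi+\eta^2+\big(\tfrac45-8\beta+2\beta^2\big)\eta+\beta^4+16\beta^2 .
$$

For $0\le\beta\le\frac1{10}$, both coefficients in parentheses in $F$ are positive. In this range $\tilde e$ vanishes only at the origin. For $\beta>\frac1{10}$, we use the identity

$$
F=\big(\tfrac12\xi-4\beta+\tfrac45\big)^2+\big(\eta+\beta^2-4\beta+\tfrac25\big)^2+8(\beta-1)^2\big(\beta-\tfrac1{10}\big).\tag{S12}
$$

Equations (S11) and (S12) show that $\tilde e\ge0$, with equality exactly when

$$
(\alpha,\beta,\xi,\eta,\gamma)=\big(0,1,\tfrac{32}5,\tfrac{13}5,0\big).
$$

They also show that $\tilde e$ grows quadratically in the deviations of these five quantities. Their differentials are independent on $\mathcal W$, because $(a_U,b_U)$ is an invertible $2\times2$ matrix there. This gives quadratic growth near $\mathcal W$. Near the origin it follows from $M\succ0$. ∎

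Now take one block for each site, with $\rho_r^2=w_r/5$ and well $\mathcal W_r$. Let $M_0$ and $T$ be the direct sums of (S10), and let $\Psi_0$ be the resulting polynomial (6). For $|I|\le n$, let $Z_I$ be the set of configurations with exactly one loading in $\mathcal W_r$ for each $r\in I$, and all other loadings zero.

**Lemma S5.** *We have $\Psi_0\ge0$, with zero set $Z=\bigcup_{|I|\le n}Z_I$. Near $Z$, $\Psi_0\ge c\operatorname{dist}(\cdot,Z)^2$ for some $c>0$.*

*Proof.* Decompose a single loading into block components $(a^r,b^r)$, and put $\pi_r=a^r\cdot b^r$. Then

$$
e(a,b)-\sum_r\tilde e_r(a^r,b^r)=\Big(\sum_r\pi_r\Big)^2+\sum_{r<r'}\Big[\tfrac12|a^r|^2|a^{r'}|^2+2|b^r|^2|b^{r'}|^2+2\pi_r\pi_{r'}\Big].\tag{S13}
$$

The first two terms of each bracket sum to at least $2|a^r||b^r||a^{r'}||b^{r'}|\ge2|\pi_r\pi_{r'}|$. Thus $e\ge\sum_r\tilde e_r\ge0$.

If $e=0$, each block component is zero or lies in its well, so every $\pi_r$ vanishes. The brackets then allow at most one nonzero block.

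Two loadings in different wells are orthogonal. Two loadings in the same well are not, because the $U$-components of either one span $U$. This identifies the zero set. Quadratic growth follows from $\Psi_0\ge\sum_{j,r}\tilde e_r(a_j^r,b_j^r)$ and Lemma S4. ∎

### Coupled blocks

We perturb only the matrix $M$:

$$
M_{\theta,t}=M_0+\theta\sum_{r<r'}c_{rr'}\big(v_rv_{r'}^{\mathsf T}+v_{r'}v_r^{\mathsf T}\big)+\theta^2(D_0-t\mathbb 1).\tag{S14}
$$

Here $c_{rr'}=c_{r'r}\ge0$, and $D_0$ is a scalar $d_r$ on block $r$. Let $\Psi_{\theta,t}$ be the corresponding polynomial. Choose small open neighborhoods $\mathcal O_I$ of the sets $Z_I$, with disjoint closures, on which the quadratic bound of Lemma S5 holds.

**Lemma S6.** *The constants $c_{rr'}$ and $d_r$ can be chosen so that the following hold as $\theta\to0$, uniformly in $|t|\le t_*$.*

*(i) $M_{\theta,t}\succ0$, and $\Psi_{\theta,t}>0$ outside $\bigcup_I\mathcal O_I$.*

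*(ii) The minimizers of $\Psi_{\theta,t}$ on $\overline{\mathcal O}_I$ lie within $O(\theta)$ of $Z_I$ and have exactly $|I|$ nonzero loadings.*

*(iii) The minimum on $\overline{\mathcal O}_I$ is $\theta^2H_t(I)+O(\theta^3)$.*

*Proof.* Outside the neighborhoods, $\Psi_0\ge c(1+\|P\|^4)$, whereas the perturbation is $O(\theta\|P\|^2)$. Together with $M_0\succ0$, this gives (i).

The term of order $\theta$ in $\Psi_{\theta,t}$ vanishes on $Z$, since each loading there occupies at most one block. At distance $d$ from $Z_I$ we therefore have $\Psi_{\theta,t}\ge cd^2-C\theta d-C\theta^2$. On $Z_I$ itself the value is $O(\theta^2)$. Hence minimizers have $d=O(\theta)$.

A small nonzero loading has $e>0$ and a nonnegative interaction with all others. Setting it to zero would lower the energy, so it cannot occur at a minimizer. This proves (ii).

For (iii), expand at a point of $Z_I$ with displacement $\theta X$. All points of $Z_I$ are equivalent under permutations of the latent coordinates and orthogonal maps of the planes $U_r$. These operations preserve $\Psi_{\theta,t}$.

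Let $\bar P_r\in\mathcal W_r$ be the loading that occupies site $r$. Let $X^{rr'}=(a',b')$ be the component of its displacement in block $r'\ne r$, and let $y_{rr'}$ be the $v_{r'}$-entry of $b'$. The coefficient of $\theta^2$ is

$$
\begin{aligned}
&\sum_{r\in I}w_r(d_r-t)+\sum_{r\in I}\sum_{r'\ne r}\big[Q_{rr'}(X^{rr'})+c_{rr'}\rho_r\,y_{rr'}\big]\\
&\qquad+\sum_{\{r,r'\}\subset I}\big\|(X^{rr'})^{\mathsf T}\bar P_{r'}+\bar P_r^{\mathsf T}X^{r'r}\big\|^2+Q_{\rm rest},
\end{aligned}\tag{S15}
$$

where

$$
Q_{rr'}(a',b')=\tfrac12\big(a'^{\mathsf T}M_0a'+b'^{\mathsf T}M_0b'\big)+\tfrac{16}5\rho_r^2|a'|^2+\tfrac{36}5\rho_r^2|b'|^2 .
$$

The form $Q_{\rm rest}$ is nonnegative. It involves only displacements within an occupant's own block and displacements of the zero loadings. There are no mixed terms, because $T$ is a direct sum and $a\cdot b=0$ on the wells. The minimization of (S15) therefore splits over pairs of sites.

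Each $Q_{rr'}$ is diagonal and positive definite. The bracket in (S15) has a unique minimizer, whose only possibly nonzero entry is

$$
y_{rr'}=-\frac{c_{rr'}\rho_r}{2\big(16\rho_{r'}^2+\frac{36}5\rho_r^2\big)} .
$$

Write its minimum value as $-c_{rr'}^2\chi_{rr'}$. This is the full contribution of the pair when $r\in I$ and $r'\notin I$.

Suppose instead that both sites are occupied and that $c_{rr'}>0$. At the separate minimizers of the two brackets, the matrix in the interaction term has the entry $y_{rr'}\rho_{r'}+\rho_ry_{r'r}<0$. The joint minimum is thus strictly larger than the sum of the separate minima. By homogeneity, it equals

$$
c_{rr'}^2\big(-\chi_{rr'}-\chi_{r'r}+\Gamma_{rr'}\big),
$$

where $\Gamma_{rr'}>0$ depends only on $\rho_r$ and $\rho_{r'}$. This formula also holds for $c_{rr'}=0$. We now choose

$$
c_{rr'}^2=J_{rr'}/\Gamma_{rr'},\qquad w_rd_r=u_r+\sum_{r'\ne r}c_{rr'}^2\chi_{rr'} .
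$$

The minimum of (S15) is then exactly $H_t(I)$. By (ii), only bounded $X$ matter, so the Taylor remainder is $O(\theta^3)$. ∎

### Data construction and proof of Theorem 2

The three-point variable of the main text has even moments $3^{k-1}$. These equal the Gaussian values $(2k-1)!!$ for $k=1,2$ and are strictly smaller for $k\ge3$. Independent coordinates, each a normalized sum of $L$ copies of this variable, therefore form a reference law $p_0$. By the central limit theorem, we may fix $L$ so that $W_1(p_0,\mathcal N(0,\mathbb 1))<\epsilon/2$. Fix a closed ball that contains the support of $p_0$ in its interior.

Next fix $\theta$ so small that Lemma S6 has the following consequences for $|t|\le t_*$:

- every global minimizer of $\Psi_{\theta,t}$ lies in some $\mathcal O_I$ with $H_t(I)\le\min_{|I'|\le n}H_t(I')+\epsilon/2$;
- the minimizers on each $\overline{\mathcal O}_I$ are interior;
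- at these minimizers, the loading near $\mathcal W_r$ has at least a fraction $1-\epsilon/2$ of its squared norm in block $r$, and $\frac12\|P_j\|^2$ is within a factor $1\pm\epsilon/2$ of $5\rho_r^2=w_r$.

Let $\mathcal U_\delta$ be the set of laws on the ball whose covariance $\Sigma_p$ and centered third moments $\kappa_p$ satisfy

$$
W_1(p,p_0)<\sqrt\delta,\qquad \|\Sigma_p-\mathbb 1+\delta^2M_{\theta,0}\|<\delta^3,\qquad \|\kappa_p-\delta T\|<\delta^2 .
$$

This set is weakly open. To see that it is nonempty for small $\delta$, multiply $p_0$ by the density

$$
1+2\sqrt2\,\delta\sum_r\rho_r\,x_{v_r}\big(|x_{U_r}|^2-2\big).
$$

By independence, symmetry and the fourth moment $3$, the resulting law is centered, with covariance $\mathbb 1$ and third moments $\delta T$. Its image under $(\mathbb 1-\delta^2M_{\theta,0})^{1/2}$ lies in $\mathcal U_\delta$.

Put $\omega=\delta^2\theta^2$. We claim that Theorem 2 holds with $\mathcal U=\mathcal U_\delta$ for all small $\delta$. Otherwise, one of its conclusions fails along a sequence with $\delta\to0$, $p\in\mathcal U_\delta$ and $t_\delta\to t$. Passing to a subsequence, we may fix the set $I$ if the failure concerns part (b).

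At $s=1-\omega t_\delta$, the centered and rescaled laws converge to $p_0$ and satisfy Eq. (4) with $M=M_{\theta,t}$. Since $M\succ0$, all covariance eigenvalues are eventually below $s$. For the same reason, $M+2G\succ0$ for every $P$.

Apply Theorem 1(a) to the global minimizers and Theorem 1(b) to $\mathcal O_I$. Pass to a further subsequence along which the loadings converge. By Theorem 1(c) and the choice of $\theta$, these states realize the required sets for small $\delta$. By Eq. (8), those with a collapsed coordinate have $\Lambda_*^{(A)}<s$. This contradicts the assumed failure. ∎

### Proof of Theorem 3

We may assume that $\epsilon$ is less than a third of the smallest gap between the $t_i$. Fix $t_*>\max_i|t_i|+\epsilon$.

Take disjoint groups of sites $I_1,\dots,I_\ell$ with $|I_i|=k_i$, and put $I_0=\varnothing$. For $r\in I_i$, set

$$
w_r=\frac{i}{k_i},\qquad u_r=\frac{t_1+\dots+t_i}{k_i}.
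$$

Let $J_{rr'}=0$ within a group. Between groups, let $J_{rr'}=1+\sum_{r''}(|u_{r''}|+w_{r''}t_*)$.

For $|t|\le t_*$, a set that meets two groups has energy at least $1$. A subset $I\subset I_i$ has energy

$$
H_t(I)=\frac{|I|}{k_i}L_i(t),\qquad L_i(t)=\sum_{l\le i}(t_l-t).
$$

A nonempty proper subset of $I_i$ is never a ground state. Indeed, it could be one only if $L_i(t)=0=\min H_t$. The second equality forces $t\le t_1$. But $k_1=1$ forces $i\ge2$, and then $L_i(t)>0$.

Since $L_i-L_{i-1}=t_i-t$, the ground states on $[-t_*,t_{\ell+1}]$ are precisely the sets $I_i$ for $t\in[t_i,t_{i+1}]$, where $t_0=-t_*$. By compactness, there is $0<\epsilon'<\min\{\epsilon,1/(4\ell)\}$ with the following property. On this interval, every set within $\epsilon'$ of the ground-state energy is some $I_i$, with $t\in[t_i-\epsilon,t_{i+1}+\epsilon]$.

Apply Theorem 2 with tolerance $\epsilon'$. A global minimizer that realizes $I_i$ has exactly $k_i$ active coordinates. Its total KL divergence lies within $\delta^2/4$ of $i\delta^2$.

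It remains to exclude repeated switching near a threshold. Take minimizers at $s<s'$, with mean squared errors $\Delta,\Delta'$ and total KL divergences $\mathcal R,\mathcal R'$. Optimality gives

$$
\Delta+2s\mathcal R\le \Delta'+2s\mathcal R',\qquad \Delta'+2s'\mathcal R'\le \Delta+2s'\mathcal R .
$$

Adding these inequalities yields $\mathcal R\ge\mathcal R'$. The index $i$ is therefore nondecreasing as $s$ decreases. It passes from $i-1$ to $i$ at a single value $s_i$, with $|s_i-(1-\omega t_i)|\le\epsilon\omega$. There the KL divergence jumps by at least $\delta^2/2$. Set $s_{\ell+1}=1-\omega t_{\ell+1}$.

At $s=1+\omega t_*$, the optimal KL divergence is zero. The same monotonicity shows that every minimizer is fully collapsed for all larger $s$. For those states, $\Lambda_*^{(\varnothing)}$ is the largest covariance eigenvalue, which is below $s$. The remaining spectral statements are Theorem 2(c). ∎
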